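# How much can prefiltering help a deep Hankel model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hankel model built from noisy data can be improved by adding rows or by filtering the data first. We ask how far the two together can go. We consider stable single-input single-output plants with white Gaussian probing and output noise, and let the amount of data grow at each fixed depth. For every linear time-invariant prefilter, we bound the rollout error from below by a Blaschke product of the filter, evaluated at the plant's state matrix. When this quantity is small the bound is tight, with constants independent of filter and depth. We then find the best geometric rate in depth that a prefilter can guarantee over a given region of poles. For a disk centered at the origin, raw data already attain it. For first-order plants of bounded gain with a pole in $[0,1-\delta]$, the best filter lowers the depth needed for relative error $\varepsilon$ from about $\delta^{-1}\log(1/\varepsilon)$ to about $(2/\pi^2)\log(1/\delta)\log(1/\varepsilon)$. Finally, a moving average of length $W$ leaves an error of order $1/W$ at depth $W$, and an error bounded away from zero at depth $W+1$.

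## 1 Introduction

The object of study is the one-step predictor

$$
\tilde y_t=\begin{bmatrix}y^F_L&\cdots&y^F_N\end{bmatrix}\alpha,\qquad 
\alpha=\begin{bmatrix}H_L(u^F)\\ H_L(y^F)\end{bmatrix}^{+}\begin{bmatrix}u_{t-L:t-1}\\ \tilde y_{t-L:t-1}\end{bmatrix}.\tag{1}
$$

Here $H_L$ is the Hankel matrix with $L$ rows formed from samples $0,\dots,N-1$, and $^+$ is the pseudoinverse. The signals $u^F,y^F$ are obtained by applying one linear filter $F$ to the input and the noisy output of

$$
x_{t+1}=Ax_t+Bu_t,\qquad \hat y_t=Cx_t,\qquad y_t=\hat y_t+\omega_t .\tag{2}
$$

Without noise, Willems' fundamental lemma (Willems et al., 2005) makes (1) exact for sufficiently exciting data once $L$ reaches the plant order.

With noise, Lawrence et al. (2024) test (1) for *self-consistency*: they replay the probing input and measure the error of the rollout. They find that the error falls with depth. It falls most steeply when $F$ is a moving average of length $L$, although in one experiment it turns upward past depth 20. This suggests a question: how much accuracy can a model of depth $L$ deliver if we may choose any filter?

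We answer it in the regime of their theorem, where $N\to\infty$ at fixed $L$. Up to constants, the effect of $F$ is described by one rational function $b_L$, built from the best order-$L$ linear predictor of the filtered noise. The error is small exactly when $b_L(A)$ is small (Theorem 2). This gives the optimal rate over all filters (Theorem 3). It also shows that smoothing destroys the geometric convergence enjoyed by raw data (Theorem 4).

The closest earlier results concern *all-pole* filters and the associated orthonormal bases (Wahlberg, 1991; Wahlberg and Hannan, 1993; Ninness et al., 1999). There, Blaschke products describe the approximation error, and $n$-width arguments identify the best fixed basis (Wahlberg and Mäkilä, 1996; Oliveira e Silva, 1996). Those lower bounds apply to fixed linear model spaces. They do not apply to (1), which fits its own poles and, at sufficient depth, can represent the plant exactly. Our main contribution is a lower bound for this estimator that holds for every prefilter. Section 4 gives further context.

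## 2 Background

**Notation.** We write $z$ for the unit delay and $m$ for normalized arc length on the unit circle. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(m)$, and a subscript indicates another measure. The projection of $L^2(m)$ onto the Hardy space $H^2$ is $P_+$, and $P_-=I-P_+$.

A *plant* is a real, minimal, single-input single-output system (2) of order $n\ge1$ whose matrix $A$ has spectral radius $\rho<1$. Its *poles* are the eigenvalues of $A$. Its transfer function is $G=zg$, where $g(z)=C(I-zA)^{-1}B$.

The variables $u_t\sim\mathcal N(0,1)$ and $\omega_t\sim\mathcal N(0,\sigma^2)$, $t\in\mathbb Z$, are independent, and $\sigma>0$. A *prefilter* is any nonzero $F=\sum_{j\in\mathbb Z}f_jz^j$ with real, square-summable coefficients. It may be noncausal and may depend on $L$, but not on $N$ or the data. Data are taken in steady state. We set

$$
S=\frac{\|G\|_\infty^2}{\sigma^2},\qquad M=n\,\frac{1+\rho}{1-\rho},\qquad \Lambda=\big(M(1+S)\big)^{3/2},\qquad d\mu=|F|^2\,dm .
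$$

**The large-sample model.** Start (1) from the zero trajectory and replay the unfiltered input $u$. Define

$$
\mathrm{RMSE}_N^2=\frac1N\sum_{t=0}^{N-1}(\tilde y_t-\hat y_t)^2 .
$$

Let $(D,V)$ be the pair of polynomials minimizing

$$
\int\big(|Dg-V|^2+\sigma^2|D|^2\big)\,d\mu,\qquad D(0)=1,\quad \deg D\le L,\quad \deg V<L, \tag{3}
$$

and put $G_L=zV/D$. We call the model *stable* if $D$ has no zeros in the closed unit disk.

**Lemma 1.** *The minimizer of (3) is unique. Almost surely, $\liminf_N\mathrm{RMSE}_N\ge\|G-G_L\|$. If the model is stable, then $\mathrm{RMSE}_N\to\|G-G_L\|$ almost surely.*

We therefore study the relative error

$$
\mathcal E_L(G,F)=\|G-G_L\|/\|G\|\in[0,\infty].
$$

Each upper bound below comes with stability, so bounds in both directions transfer to the rollout.

**Tools for analysis.** We use two classical ingredients.

*1. Szegő polynomials* (Simon, 2005, Sections 1.5 and 1.7). Let $\Phi_L$ be the monic degree-$L$ orthogonal polynomial of $\mu$. Put $\Phi_L^*(z)=z^L\Phi_L(1/z)$ and $v_L=\|\Phi_L\|_\mu^2$. Then $\Phi_L$ is real and has its zeros in the open unit disk. Also, $\Phi_L^*$ is the unique polynomial of degree at most $L$ with constant term $1$ that is $\mu$-orthogonal to $z,\dots,z^L$. There are $\gamma_L\in(-1,1)$ with

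$$
\Phi_{L+1}=z\Phi_L-\gamma_L\Phi_L^*,\qquad \Phi_{L+1}^*=\Phi_L^*-\gamma_Lz\Phi_L,\qquad v_{L+1}=(1-\gamma_L^2)v_L .\tag{4}
$$

For polynomials $Y$ of degree at most $L$, the Bernstein–Szegő identity states that

$$
\|Y\|_\mu^2=v_L\,\|Y/\Phi_L^*\|^2 .\tag{5}
$$

Call $\Psi$ *admissible* if it is a real monic polynomial with all zeros in the open unit disk. If $\Psi$ is admissible of degree $L$, we call $F=1/\Psi^*$ an *all-pole filter of order at most $L$*. For this filter, $\Phi_L=\Psi$ and $v_L=1$.

*2. Zolotarev numbers* (Gonchar, 1969; Beckermann and Townsend, 2017, Section 3). For $0<\kappa<1$, let $Z_L$ be the infimum of $\max_{[\kappa,1]}|r|/\min_{[-1,-\kappa]}|r|$ over rational functions $r$ of degree at most $L$. It is attained by a function $\prod_{j=1}^L(s-s_j)/(s+s_j)$ with $s_j\in[\kappa,1]$. Writing $\mathsf K$ for the complete elliptic integral of the first kind,

$$
\tau_\kappa^{2L}\le Z_L\le4\tau_\kappa^{2L},\qquad \log\frac1{\tau_\kappa}=\frac{\pi\,\mathsf K(\kappa)}{\mathsf K(\sqrt{1-\kappa^2})}\sim\frac{\pi^2}{2\log(4/\kappa)}\quad(\kappa\to0).\tag{6}
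$$

## 3 Main results

We first describe the error of an arbitrary filter. We then optimize the filter, and finally examine smoothing. Full proofs follow the conclusion.

### 3.1 One Blaschke product governs the error

Define

$$
b_L=\frac{\Phi_L}{\Phi_L^*},\qquad \beta_L(G,F)=\frac{\|C(I-zA)^{-1}\,b_L(A)\,B\|}{\|G\|}.
$$

The function $b_L$ depends only on the filter and the depth. For raw data, $b_L=z^L$. For a first-order plant with pole $p$, we have $\beta_L=|b_L(p)|$.

**Theorem 2.** *For every plant, prefilter and depth $L\ge1$, the following hold.*

1. *$\mathcal E_L\ge\beta_L/\Lambda$.*
2. *If $\beta_L\le1/(4\Lambda)$, the model is stable and $\mathcal E_L\le4\Lambda\beta_L$.*
3. *If $F$ is all-pole of order at most $L$, the model is stable and $\mathcal E_L\le2\beta_L$.*
4. *If $n=1$, then $\mathcal E_L\ge\beta_L/(2+4S)$, however close the pole is to the unit circle.*

In particular, the model is exact if and only if the characteristic polynomial of $A$ divides $\Phi_L$.

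The noise term in (3) pulls the denominator $D$ toward $\Phi_L^*$, whatever the plant. The difficulty is that (3) measures error in $L^2(\mu)$ while the rollout measures it in $L^2(m)$, and these norms need not be comparable. After division by $\Phi_L^*$, identity (5) makes them agree on everything the fit can adjust. What remains lies in an $n$-dimensional space determined by the plant. On that space the supremum norm controls all probability measures at once.

### 3.2 The best possible prefilter

Let $\Omega$ be a nonempty compact subset of the open unit disk, symmetric about the real axis. Let $\mathcal G_n(\Omega)$ be the set of plants of order at most $n$ with poles in $\Omega$ and $\|G\|_\infty\le1$. For fixed $\sigma$, define

$$
R_L(n,\Omega)=\inf_F\sup_{G\in\mathcal G_n(\Omega)}\mathcal E_L(G,F),\qquad t_L(\Omega)=\inf_\Psi\max_\Omega\left|\frac{\Psi}{\Psi^*}\right|,
$$

where $\Psi$ ranges over admissible polynomials of degree $L$. Since $t_{L+L'}\le t_Lt_{L'}$, the numbers $t_L^{1/L}$ converge to their infimum $\tau(\Omega)$. This constant is known as the hyperbolic capacity of $\Omega$ (Tsuji, 1959).

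**Theorem 3.**

1. *For $n\ge2$, there is $c=c(\Omega,\sigma)>0$ such that $R_L(n,\Omega)\ge c\,\tau(\Omega)^L$ for all $L$. Moreover, $R_L(n,\Omega)^{1/L}\to\tau(\Omega)$.*
2. *If $\Omega=\{|p|\le r\}$ with $0<r<1$, then $\tau(\Omega)=r$, and $F=1$ attains this geometric rate.*
3. *If $\Omega=[0,r]$ with $0<r<1$, and $\kappa=(1-r)/(1+r)$, then $\tau(\Omega)=\tau_\kappa$ and, for all $L$,*

$$
\frac{\tau_\kappa^L}{2+4\sigma^{-2}}\le R_L(1,\Omega)\le4\tau_\kappa^L .
$$

Thus a stability margin alone does not let any filter improve the geometric rate of raw data. Knowing that the poles are real changes this considerably.

Take $r=1-\delta$ in part 3, fix $\sigma$, and let $\delta,\varepsilon\to0$. The least depth at which some filter guarantees relative error $\varepsilon$ on $\mathcal G_1([0,r])$ is

$$
\Big(\frac2{\pi^2}+o(1)\Big)\log\frac1\delta\,\log\frac1\varepsilon .
$$

For raw data, Theorem 2 places the worst error between $r^L/(2+4\sigma^{-2})$ and $2r^L$. The corresponding depth is $(1+o(1))\,\delta^{-1}\log(1/\varepsilon)$.

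### 3.3 Smoothing, and one row too many

For raw data, Theorem 2(3) gives $\mathcal E_L(G,1)=O(L^{n-1}\rho^L)$. Now consider the moving average

$$
F_W=\frac{1+z+\dots+z^{W-1}}{W}.
$$

The smoothing strategy of Lawrence et al. (2024) is the choice $L=W$.

**Theorem 4.** *Fix any plant and any $\sigma>0$.*

1. *For large $W$, the model with filter $F_W$ and depth $W$ is stable, and $\mathcal E_W(G,F_W)=\Theta(1/W)$.*
2. *With one more row, $\liminf_{W\to\infty}\mathcal E_{W+1}(G,F_W)\ge1/(2\Lambda)$.*
3. *If $F$ is a fixed prefilter with $\operatorname{ess\,inf}|F|=0$ on the circle, then $\sum_{L\ge L_0}\mathcal E_L(G,F)=\infty$ for every $L_0$.*

By parts 1 and 2, adding a single row to the Hankel matrices of the same smoothed data can multiply the error by an arbitrarily large factor. This happens for every plant and every noise level. Part 3 rules out geometric convergence for each fixed filter with a spectral null, including every $F_W$ with $W\ge2$.

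## 4 More related work

The link between minimum-norm Hankel predictors and least squares is well known (Dörfler et al., 2023). Wahlberg and Ljung (1986) describe the effect of prefiltering through weighted criteria such as (3). Filtering by the reciprocal of the true denominator removes the bias, which underlies the iteration of Steiglitz and McBride (1965). That iteration chooses its filter from the data, so Theorem 3 does not constrain it.

Stability and interpolation properties of equation-error models go back to Mullis and Roberts (1976); see also Regalia (1995). Our proof of Theorem 2(3) adapts their energy argument, and we claim no novelty for its stability assertion. The rational bases we use are treated by Ninness and Gustafsson (1997), with recent developments in Vau and Bourlès (2026). The extremal problem defining $t_L$ is classical. What Theorem 3 adds is that it also limits (1) under arbitrary prefiltering.

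Several recent works treat neighboring questions. Marsden and Hazan (2025) use fixed convolutions to improve online prediction. Ran-Milo et al. (2026) lower bound the number of fixed filters a predictor needs, using a delay line too long for it to represent. Somalwar et al. (2026) compare the biases of single-step and multi-step predictors under partial observation. To our knowledge, no earlier work gives a lower bound on the rollout error of (1) that is uniform over prefilters.

## 5 Numerical illustration

Lawrence et al. (2024) sample $1/(s^2+0.5s+1)$ with period $0.1$. Exact discretization gives poles $p\approx e^{-0.025\pm0.0968i}$. Evaluating formula (12) below gives these values of $|b_L(p)|$.

| Depth $L$ | 10 | 20 | 30 | 40 |
|---|---|---|---|---|
| Raw data | 0.78 | 0.61 | 0.47 | 0.37 |
| Moving average, $W=L$ | 0.67 | 0.14 | 0.46 | 0.50 |

The second row drops steeply and then rises after depth 20, as their error does in the high-noise experiment. They attribute the rise to weaker excitation and lost columns. The table suggests a further cause that persists with unlimited data. This is only an illustration, since the constants in Theorem 2 are too large to order the errors at these depths.

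## 6 Conclusion

In the large-sample limit, the accuracy of a prefiltered Hankel model is governed by $b_L(A)$. This determines the best geometric rate that filtering can guarantee, and it shows that the early gains of smoothing do not last.

Our results concern bias. They do not quantify finite-sample variance or numerical conditioning, either of which may limit an aggressive filter. Nor do they cover nonlinear preprocessing such as singular spectrum analysis.

## Proof of Lemma 1

The integral in (3) is a positive definite form in $(D,V)$, because a nonzero polynomial cannot vanish $\mu$-almost everywhere. The minimizer is therefore unique, even among complex polynomials. By conjugation symmetry it is real.

Recursion (1) has the form $D_N\tilde y=zV_Nu$, where $(D_N,V_N)$ minimizes the sample mean square of $Dy^F-zVu^F$. The population mean square is (3). All data signals are stationary functions of an i.i.d. sequence, so the ergodic theorem gives $(D_N,V_N)\to(D,V)$ almost surely.

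Put $E=DG-zV$ and $R=\liminf_N\mathrm{RMSE}_N$. We may assume $R<\infty$. For $t\ge L$,

$$
\big(D_N(\hat y-\tilde y)\big)_t=\big((D_NG-zV_N)u\big)_t .
$$

Let $\psi$ be a Laurent polynomial with rational coefficients. Multiply by $(\psi u)_t$, sum over $L\le t<N$, and divide by $N$. The right side tends to $\langle E,\psi\rangle$.

On the left, move $D_N$ onto the truncated sequence $\psi u$ by taking its adjoint. The resulting sequence has mean square tending to $\|D\psi\|^2$, since truncation affects only $O(L)$ terms, each of size $o(\sqrt N)$. Cauchy–Schwarz gives

$$
|\langle E,\psi\rangle|\le R\,\|D\psi\| .
$$

By density, this holds for all $\psi\in L^2(m)$ with real Fourier coefficients. Taking $\psi=E/(|D|^2+\eta)$ yields $\int|E|^2/(|D|^2+\eta)\,dm\le R^2$. Letting $\eta\downarrow0$ gives $\|G-G_L\|\le R$.

If the model is stable, the impulse response of $zV_N/D_N$ converges in $\ell^1$ to that of $G_L$. By Young's inequality, we may replace the former by the latter when computing the limit of $\mathrm{RMSE}_N$. The initial transient decays geometrically, and the ergodic theorem gives the limit $\|G-G_L\|$. ∎

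## Proof of Theorem 2

Write $\Phi=\Phi_L$, $b=b_L$ and $\beta=\beta_L$. Note that $|b|=1$ on the circle.

**The plant's space.** Let $X=\{C(I-zA)^{-1}\xi:\xi\in\mathbb C^n\}$. The backward shift $Th=(h-h(0))/z$ is a contraction on $X$ and acts as $A$ on $\xi$. If $\phi=\sum_j\phi_jz^j$ is analytic near the closed disk, then

$$
P_+(\bar\phi h)=\sum_j\bar\phi_jT^jh\in X\qquad(h\in X).\tag{7}
$$

In particular, $h_0:=P_+(\bar bg)=b(T)g$ has norm $d:=\beta\|G\|$.

Let $p_1,\dots,p_n$ be the poles. The space $X$ has the orthonormal Takenaka–Malmquist basis

$$
\frac{\sqrt{1-|p_j|^2}}{1-p_jz}\prod_{i<j}\frac{z-\bar p_i}{1-p_iz},\qquad j=1,\dots,n .
$$

Each basis function has squared modulus at most $(1+\rho)/(1-\rho)$ on the circle. Hence

$$
\|h\|_\infty\le\sqrt M\,\|h\|\qquad(h\in X).\tag{8}
$$

**The filter's space.** Let

$$
\mathcal K=\{Y/\Phi^*:\deg Y<L\}=H^2\ominus bH^2,\qquad \mathcal K^+=\{Y/\Phi^*:\deg Y\le L\}=\mathbb C\oplus z\mathcal K .
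$$

The measure $d\nu=|\Phi^*|^2d\mu/v_L$ has mass one. By (5), the inner products of $\nu$ and $m$ agree on $\mathcal K^+$.

Write $a=D/\Phi^*=1+zx$ and $k=V/\Phi^*$. Problem (3) becomes

$$
\min_{x,k\in\mathcal K}\ \|(1+zx)g-k\|_\nu^2+\sigma^2\|x\|^2 .\tag{9}
$$

With $e=ag-k$, the error is $G-G_L=ze/a$.

For $x\in\mathcal K$, the function $\bar bzx$ is the complex conjugate of an element of $\mathcal K$. By (7), the formula

$$
\Gamma x=P_+(\bar bzxg)
$$

therefore defines a map $\mathcal K\to X$, and $\|\Gamma\|\le\|G\|_\infty$. Put

$$
h=P_+(\bar bag)=h_0+\Gamma x,
$$

so that $ag-bh\in\mathcal K$.

Let $\Pi$ be the $\nu$-orthogonal projection onto $\mathcal K$. Define $U:X\to L^2(\nu)$ by $Uh=bh-\Pi(bh)$. Minimizing (9) over $k$ gives $e=Uh$.

Since $\nu$ has mass one, (8) bounds both $\|Uh\|_\nu$ and $\|\Pi(bh)\|=\|\Pi(bh)\|_\nu$ by $\sqrt M\|h\|$. Since $\mathcal K\perp bH^2$ in $L^2(m)$, it follows that

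$$
\langle e,bh\rangle=\|h\|^2,\qquad \|e\|^2\le(1+M)\|h\|^2 .\tag{10}
$$

It remains to minimize $\|U(h_0+\Gamma x)\|_\nu^2+\sigma^2\|x\|^2$ over $x$. The normal equation is

$$
\sigma^2x=-\Gamma^*U^*Uh .\tag{11}
$$

**Part 1.** By (11), $h_0=h+\sigma^{-2}\Gamma\Gamma^*U^*Uh$. Thus $d\le(1+MS)\|h\|$.

Comparison with $x=k=0$ in (9) gives $\sigma^2\|x\|^2\le\|G\|_\infty^2$, so $\|a\|^2\le1+S$. By (10) and (8),

$$
\|h\|^2\le\|e/a\|\,\|a\|\,\|h\|_\infty\le\|G-G_L\|\sqrt{M(1+S)}\,\|h\| .
$$

Therefore $d\le(1+MS)\sqrt{M(1+S)}\,\|G-G_L\|\le\Lambda\|G-G_L\|$.

**Part 2.** We first bound $\Gamma^*$ in the supremum norm. The $L^2(m)$-projection onto $\mathcal K$ is $\phi\mapsto P_+(bP_-(\bar b\phi))$, and $P_-(\overline{z\phi})=\overline{zP_+\phi}$. For $f\in X$, the function $\Gamma^*f$ is the projection of $b\,\overline{zg}\,f$. These identities give

$$
\Gamma^*f=b\,\overline{zf_1}-\overline{zf_2},\qquad f_1=P_+(\bar fg),\quad f_2=P_+(\bar bf_1).
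$$

By (7), $f_1,f_2\in X$. Also $\|f_2\|\le\|f_1\|\le\|G\|_\infty\|f\|$. So (8) yields

$$
\|\Gamma^*f\|_\infty\le2\sqrt M\,\|G\|_\infty\|f\| .
$$

Comparison with $x=0$ and its optimal $k$ gives $\|Uh\|_\nu^2+\sigma^2\|x\|^2\le Md^2$. Consequently $\|U^*Uh\|\le Md$ and $\|h\|\le(1+\sqrt{MS})\,d$. By (11),

$$
\|x\|_\infty\le2M^{3/2}\|G\|_\infty\,d/\sigma^2\le2\Lambda\beta\le\tfrac12 .
$$

By the maximum principle, $|a|\ge1/2$ on the closed disk, so the model is stable. Finally, (10) gives

$$
\|e/a\|\le2\sqrt{1+M}\,(1+\sqrt{MS})\,d\le4\Lambda d .
$$

**Part 3.** Here $\nu=m$, so $e=bh$. For $w\in\mathcal K^+$, define

$$
\mathcal Hw=P_+(\bar bwg),\qquad q(w)=\|\mathcal Hw\|^2+\sigma^2\|w\|^2 .
$$

The function $a$ minimizes $q$ on $1+z\mathcal K$, so it is $q$-orthogonal to $z\mathcal K$. For $w\in\mathcal K$, we have $\mathcal H(zw)=z\mathcal Hw+\ell(w)$ for a scalar $\ell(w)$. Hence

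$$
q(zw)=q(w)+|\ell(w)|^2 .
$$

Suppose that $a(\zeta)=0$ with $|\zeta|\le1$. Then $a=(z-\zeta)w$ for some $w\in\mathcal K$, so $\zeta w=zw-a$. Orthogonality gives $|\zeta|^2q(w)=q(zw)+q(a)>q(w)$, a contradiction. The model is therefore stable.

Set $w_0=1$, and define $w_{j+1}\in\mathcal K$ by $w_j=c_ja+zw_{j+1}$, where $c_j=w_j(0)$. Then $\sum_jc_jz^j=1/a$, and

$$
q(w_j)=|c_j|^2q(a)+q(w_{j+1})+|\ell(w_{j+1})|^2 .
$$

Summing and using $c_0=1$, we obtain

$$
\sum_{j\ge1}|\ell(w_j)|^2\le q(1)-q(a)\le d^2,
$$

because $q(1)=d^2+\sigma^2$ and $q(a)\ge\sigma^2$. Iterating $\mathcal Hw_j=c_jh+\ell(w_{j+1})+z\mathcal Hw_{j+1}$ gives the power series identity

$$
h_0=\frac ha+\sum_{j\ge0}\ell(w_{j+1})z^j .
$$

Thus $\|G-G_L\|=\|h/a\|\le2d$.

**Part 4.** Now $g=g(0)/(1-pz)$ and $X=\mathbb Cg$. Put

$$
w=b(p)\in(-1,1),\qquad \chi=\frac{b-w}{z-p}\in\mathcal K .
$$

Since $1/(z-p)\perp H^2$, we have $\|\chi\|^2=(1-w^2)/(1-p^2)$. Comparing constant coefficients shows that $\Gamma x=\langle x,\chi\rangle g$. Also $h_0=wg$.

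Let $s=\|Ug\|_\nu^2\|\chi\|^2/\sigma^2$. Solving (11) gives

$$
h=\frac{w}{1+s}\,g,\qquad x=-\frac{ws}{1+s}\,\frac{\chi}{\|\chi\|^2}.
$$

Moreover, $\|\chi\|^2Ug=U\Gamma\chi=(I-\Pi)(z\chi g)$ has $\nu$-norm at most $\|G\|_\infty\|\chi\|$. Hence $s\le S$.

On the circle, $|b-w|=|1-wb|\ge(1-w^2)/2$ and $|z-p|\ge(1-p^2)/2$. Therefore

$$
|a|\le1+|x|\le\frac{2+4s}{1+s}\cdot\frac{|1-wb|}{1-w^2}.
$$

Next we determine the form of $e$. The polynomial $Y=(1-pz)\Phi^*e$ has degree at most $L$. Since $e$ is $\nu$-orthogonal to $\mathcal K$,

$$
\int\frac{Y\,\bar z^{\,j}}{1-pz}\,d\mu=0,\qquad 0\le j<L .
$$

The identity $\bar z^{\,j}-p\bar z^{\,j-1}=\bar z^{\,j}(1-pz)$ then shows that $Y$ is $\mu$-orthogonal to $z,\dots,z^{L-1}$. The polynomials of degree at most $L$ with this property form a two-dimensional space, spanned by $\Phi$ and $\Phi^*$. So there are scalars $c_1,c_2$ with

$$
e=(c_1b+c_2)g,\qquad h=P_+(\bar be)=(c_1+c_2w)g .
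$$

Direct expansion gives

$$
\frac{(1-w^2)\,e}{1-wb}=\frac{b-w}{1-wb}\,h+(c_1w+c_2)g .
$$

The first term on the right has norm $\|h\|$. It lies in $H^2$ and vanishes at $p$, so it is orthogonal to $g$. The left side thus has norm at least $\|h\|$. Combining this with the bound on $|a|$,

$$
\|e/a\|\ge\frac{1+s}{2+4s}\,\|h\|=\frac{|w|\,\|g\|}{2+4s}\ge\frac{\beta\,\|G\|}{2+4S}.\qquad∎
$$

## Proof of Theorem 3

**Part 1.** Given $F$, choose $p\in\Omega$ with $|b_L(p)|\ge t_L(\Omega)\ge\tau(\Omega)^L$. On the span of $1/(1-pz)$ and $1/(1-\bar pz)$, the operator $b_L(T)$ has eigenvalue $b_L(p)$. This operator commutes with conjugation of Taylor coefficients, so it attains its norm at some $g$ with real coefficients.

After scaling, $G=zg$ belongs to $\mathcal G_2(\Omega)$ and satisfies $\beta_L\ge|b_L(p)|$. Theorem 2(1) gives the lower bound, because $\Lambda$ is bounded on $\mathcal G_2(\Omega)$.

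For the upper bound, fix $\theta\in(\tau(\Omega),1)$. Choose an admissible $\Psi$, of some degree $l$, with $|\Psi/\Psi^*|<\theta^l$ on $\Omega$. Surround $\Omega$ by a finite system of contours inside the unit disk on which this inequality still holds. Let $\eta\in(0,1]$ be a lower bound on their distance from $\Omega$.

For $L=jl+i$ with $0\le i<l$, take $F=(\Psi^*)^{-j}$. This filter is all-pole of order at most $L$, and $b_L=z^i(\Psi/\Psi^*)^j$.

For any $G\in\mathcal G_n(\Omega)$, the operator $T$ on $X$ is a contraction with spectrum in $\Omega$. For $\zeta$ on the contours, the singular values of $\zeta I-T$ are at most $2$, and their product is at least $\eta^n$. Hence $\|(\zeta I-T)^{-1}\|\le2^{n-1}\eta^{-n}$.

Cauchy's formula now gives $\beta_L\le\|b_L(T)\|\le C'\theta^L$, with $C'$ independent of $L$ and $G$. Apply Theorem 2(3) and let $\theta\downarrow\tau(\Omega)$.

**Part 2.** Let $\Psi$ be admissible with zeros $\zeta_1,\dots,\zeta_L$. By Jensen's formula, the mean of $\log|\Psi/\Psi^*|$ over $|z|=r$ is

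$$
\sum_j\log\max(r,|\zeta_j|)\ge L\log r .
$$

So $t_L=r^L$, attained by $\Psi=z^L$. The upper-bound argument of part 1 applies with $\Psi=z$, which gives $F=1$.

**Part 3.** The map $s=(1-z)/(1+z)$ sends $[0,r]$ onto $[\kappa,1]$ and turns $z\mapsto1/z$ into $s\mapsto-s$. Every $b=\Psi/\Psi^*$ satisfies $b(1/z)=1/b(z)$. Therefore $Z_L\le\max_{[0,r]}|b|^2$.

Zolotarev's extremal function corresponds, up to sign, to such a $b$. Hence $t_L^2=Z_L$, and (6) gives $\tau_\kappa^L\le t_L\le2\tau_\kappa^L$. Since $\beta_L=|b_L(p)|$ and $S\le\sigma^{-2}$ on $\mathcal G_1(\Omega)$, parts 3 and 4 of Theorem 2 yield

$$
\frac{t_L}{2+4\sigma^{-2}}\le R_L(1,\Omega)\le2t_L .\qquad∎
$$

## Proof of Theorem 4

**Part 1.** Scaling the filter does not change the model. We may therefore take the moments of $\mu$ to be $\mu_j=\max(W-|j|,0)$. For $1\le j\le W$,

$$
(W+1)\mu_j-W\mu_{j-1}+\mu_{W-j}=(W+1)(W-j)-W(W-j+1)+j=0 .
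$$

This identifies $\Phi_W^*=(W+1-Wz+z^W)/(W+1)$, so

$$
b_W(z)=\frac{1-Wz^{W-1}+(W+1)z^W}{W+1-Wz+z^W}.\tag{12}
$$

Thus $Wb_W\to1/(1-z)$ locally uniformly in the disk, and

$$
W\beta_W(G,F_W)\to\frac{\|(I-T)^{-1}g\|}{\|g\|}\in(0,\infty).
$$

Parts 1 and 2 of Theorem 2 give the claim.

**Part 2.** The same moments give

$$
v_W=\langle\Phi_W^*,1\rangle_\mu=\frac{2W}{W+1},\qquad \langle\Phi_W^*,z^{W+1}\rangle_\mu=\frac{W-1}{W+1}.
$$

Since $\Phi_{W+1}^*$ is $\mu$-orthogonal to $z^{W+1}$, recursion (4) gives $\gamma_W=(W-1)/(2W)$. The Blaschke product of $F_W$ at depth $W+1$ is therefore

$$
\frac{zb_W-\gamma_W}{1-\gamma_Wzb_W},
$$

which tends to $-1/2$ locally uniformly in the disk. So $\beta_{W+1}(G,F_W)\to1/2$, and Theorem 2(1) applies.

**Part 3.** Suppose the sum is finite for some $L_0$. Choose a pole $p$ and a nonzero linear functional $\lambda$ on $X$ with $\lambda(Th)=p\lambda(h)$. By controllability the functions $T^jg$ span $X$, so $\lambda(g)\ne0$.

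Since $\lambda(b_L(T)g)=b_L(p)\lambda(g)$, Theorem 2(1) implies $\sum_L|b_L(p)|<\infty$. By (4),

$$
\gamma_L=p\,b_L(p)-b_{L+1}(p)\big(1-\gamma_L\,p\,b_L(p)\big).
$$

Hence $|\gamma_L|\le|b_L(p)|+2|b_{L+1}(p)|$, and $\sum_L|\gamma_L|<\infty$.

Using (4) again, $|\Phi_L^*|\le\prod_j(1+|\gamma_j|)<\infty$ on the circle, and $\inf_Lv_L>0$. By (5), there is $c>0$ such that $\|Y\|_\mu^2\ge c\|Y\|^2$ for every polynomial $Y$. Taking $|Y|^2$ to be translated Fejér kernels gives $|F|^2\ge c$ almost everywhere, a contradiction. ∎
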